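# Sharp a priori bounds on the maximal attainable accuracy of the pipelined Conjugate Gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pipelined Conjugate Gradient method hides global communication at the price of extra recurrences, which amplify local rounding errors. Existing analyses express the resulting gap between the true and the recursive residual through the computed coefficients. We bound the gap in terms of the data and determine how far the recursive residual decreases. Let $\kappa$ be the condition number, $\epsilon$ the accuracy of the basic operations and $L=\log(1/\epsilon)$, with $\epsilon\kappa^{3/2}L^3$ small. From a zero initial guess, unpreconditioned pipelined CG reaches a residual of order $\epsilon(\kappa^{3/2}+\kappa^{5/4}L)\|A\|\|x\|$ and an error of order $\epsilon\kappa^{9/4}L\|x\|$ within $O(\sqrt\kappa L)$ iterations. For $\epsilon\le\kappa^{-5}$, both bounds are attained up to constants in the standard rounding model. The upper bounds extend to the preconditioned method with an extra factor of at most $\kappa^{1/4}$. We also show that Chronopoulos/Gear CG obeys the same accuracy bound as classical CG.

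**Key words.** Conjugate gradients, pipelining, rounding errors, residual gap, maximal attainable accuracy, local orthogonality

## 1. Introduction

The Conjugate Gradient (CG) method [13] solves a symmetric positive definite system $Ax=b$ with two global reductions per iteration. On large parallel machines these reductions often dominate the cost. The variant of Chronopoulos and Gear [4], denoted CG-CG, merges them into one. The pipelined method of Ghysels and Vanroose [8], denoted p-CG, also overlaps that reduction with the matrix-vector product. Both variants replace explicit products by recurrences, which changes their behavior in finite precision.

For classical CG, Greenbaum [10] bounded the gap between the true and the recursive residual after $k$ steps by $O(k\epsilon)\|A\|\max_j(\|x\|,\|x_j\|)$. Bake, Carson and Ma [1] proved accuracy bounds without assuming that the recursive residual converges, and Sinha [17] gives related precision requirements. Gutknecht and Strakoš [12] showed that three-term formulations can amplify local errors.

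Our starting point is the work of Cools, Yetkin, Agullo, Giraud and Vanroose [6], who derived coupled recurrences and bounds for the gap in CG-CG and p-CG. Their bounds contain products of computed coefficients that can be large, and they concluded that both methods may be much less accurate than classical CG. Carson et al. [2] and Cools [5] describe the amplification through matrices of these coefficients. Greenbaum, Liu and Chen [11] test numerically whether the two methods meet the hypotheses of Greenbaum's convergence theory [9]. Chen and Carson [3] point out that those hypotheses have not been proved for these variants, and that the recursive residual of p-CG need not become negligible. To our knowledge, neither method has an accuracy guarantee in terms of the data alone.

This paper provides such guarantees. For $x_0=0$ and no preconditioner, some iterate with $k=O(\sqrt\kappa L)$ satisfies the following bounds, up to absolute constants.

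| Method | Gap $/\,\Vert A\Vert\Vert x\Vert$ | True residual $/\,\Vert A\Vert\Vert x\Vert$ | Error $/\,\Vert x\Vert$ |
|---|---|---|---|
| CG-CG | $(k+1)\epsilon$ | $(k+1)\epsilon$ | $(k+1)\epsilon\kappa$ |
| p-CG | $\epsilon\kappa^{5/4}L$ | $\epsilon(\kappa^{3/2}+\kappa^{5/4}L)$ | $\epsilon\kappa^{9/4}L$ |

The second row is sharp. No orthogonality of the computed vectors is assumed, and no terms of higher order in $\epsilon$ are discarded.

Section 2 analyzes the two methods and ends with the upper bounds, Theorems 2.4 and 2.5. Section 3 constructs a run of p-CG that attains them. Section 4 gives conclusions and limitations.

## 2. Analysis of rounding error propagation in CG-CG and pipelined CG

We combine the gap recurrences of [6] with perturbed forms of the error identities of Hestenes and Stiefel [13]. Strakoš and Tichý [18] showed for classical CG that such identities can survive rounding because they need only local orthogonality. We control local orthogonality as Paige [16] does for the Lanczos process.

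Norms are Euclidean. We exclude underflow and overflow and assume

$$
\begin{aligned}
\|\mathrm{fl}(y+\alpha z)-(y+\alpha z)\|&\le\epsilon(\|y\|+|\alpha|\|z\|),\\
|\mathrm{fl}((y,z))-(y,z)|&\le\epsilon\|y\|\|z\|,\\
\|\mathrm{fl}(By)-By\|&\le\epsilon\|B\|\|y\|,\qquad B=A,\ M^{-1},
\end{aligned}\tag{2.1}
$$

where $M$ is a symmetric positive definite preconditioner. The first bound also applies to scalars, and scalar multiplications and divisions have relative error at most $\epsilon$. If $A$ has order $n$ and at most $\mu$ nonzeros per row, one may take $\epsilon$ to be $O(n+\mu\sqrt n)$ times the unit roundoff, provided $M^{-1}$ is applied this accurately.

The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants. Quantities with index $-1$ are zero.

### 2.1. The algorithms in finite precision

Both methods start from $r_0=b-Ax_0$, $u_0=M^{-1}r_0$ and $w_0=Au_0$. Step $j$ evaluates

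$$
\bar\gamma_j=(r_j,u_j),\quad \bar\zeta_j=(w_j,u_j),\quad \bar\beta_j=\bar\gamma_j/\bar\gamma_{j-1},\quad \alpha_j=(\bar\zeta_j/\bar\gamma_j-\bar\beta_j/\alpha_{j-1})^{-1},
$$

$$
p_j=u_j+\bar\beta_jp_{j-1},\quad s_j=w_j+\bar\beta_js_{j-1},\quad x_{j+1}=x_j+\alpha_jp_j,\quad r_{j+1}=r_j-\alpha_js_j,
$$

with $\bar\beta_0=0$ and $\alpha_0=\bar\gamma_0/\bar\zeta_0$. CG-CG then forms $u_{j+1}=M^{-1}r_{j+1}$ and $w_{j+1}=Au_{j+1}$. Pipelined CG instead forms $m_j=M^{-1}w_j$ and

$$
q_j=m_j+\bar\beta_jq_{j-1},\quad z_j=Am_j+\bar\beta_jz_{j-1},\quad u_{j+1}=u_j-\alpha_jq_j,\quad w_{j+1}=w_j-\alpha_jz_j .
$$

Without a preconditioner, $u=r$, $q=s$ and $m=w$. From now on these symbols denote the computed quantities.

To treat preconditioning, replace $A$ by $M^{-1/2}AM^{-1/2}$, multiply $x,p,u,q,m$ by $M^{1/2}$, and multiply $b,r,s,w,z$ by $M^{-1/2}$. The inner products are unchanged, $M$ becomes the identity, and (2.1) holds with $\epsilon$ replaced by $\epsilon\kappa(M)$. *All statements about preconditioned methods refer to these variables and this value of $\epsilon$.* In the proofs we also scale so that $\|A\|=1$ and $\|A^{-1}\|=\kappa$.

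In CG-CG we now have $u_j=r_j+O(\epsilon\|r_j\|)$. We therefore redefine $u_j:=r_j$, put $q_j:=s_j$, and absorb the difference into the local errors. Both methods then satisfy the first two lines of

$$
\begin{aligned}
x_{j+1}&=x_j+\alpha_jp_j+\delta^x_j,& p_j&=u_j+\bar\beta_jp_{j-1}+\delta^p_j,\\
u_{j+1}&=u_j-\alpha_jq_j+\delta^u_j,& q_j&=w_j+\bar\beta_jq_{j-1}+\delta^q_j,\\
w_{j+1}&=w_j-\alpha_jz_j+\delta^w_j,& z_j&=Aw_j+\bar\beta_jz_{j-1}+\delta^z_j,\\
r_{j+1}&=r_j-\alpha_js_j+\delta^r_j,& s_j&=w_j+\bar\beta_js_{j-1}+\delta^s_j,
\end{aligned}\tag{2.2}
$$

and p-CG satisfies all four. Each local error is $O(\epsilon)$ times the sum of the norms of the two terms preceding it, with $\|w_j\|$ in place of $\|Aw_j\|$.

The residual gap is $f_j=b-Ax_j-r_j$. We also use the gap $h_j=Au_j-w_j$, which in CG-CG is $O(\epsilon\|u_j\|)$. Put $X=\|x\|+\|x_0\|>0$. Our standing assumption is

$$
L=\log(1/\epsilon)\ge1,\qquad \epsilon\kappa^{3/2}L^3\le c_0,\tag{2.3}
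$$

for a sufficiently small absolute constant $c_0$.

### 2.2. Consequences of local orthogonality

We first consider an abstract recurrence. Let $u_0,\dots,u_k$ be nonzero vectors and let $u_{k+1}$ be any vector. For $j\le k$, let real numbers $\sigma_j$ and vectors $G_j$ satisfy

$$G_j=\sigma_j(u_j-u_{j+1})\quad\text{whenever }\sigma_j\ne0 .$$

Allowing $\sigma_j=0$ will let us rule out breakdown. Define

$$
\gamma_j=\|u_j\|^2,\quad S_j=\sum_{l\le j}\frac1{\gamma_l},\quad P_j=\sum_{l\le j}\frac{u_l}{\gamma_l},\quad e_j=A^{-1}u_j,\quad E_j=(u_j,e_j),
$$

$$
\Phi_j=AP_j-G_j,\qquad \omega_j=\sigma_j\gamma_j-(u_j,G_j).
$$

If $\sigma_j\neq0$, then $\omega_j=\sigma_j(u_j,u_{j+1})$ measures local orthogonality. In exact CG, $\sigma_j=1/(\alpha_j\gamma_j)$, both $\Phi_j$ and $\omega_j$ vanish, and $S_j^{-1/2}$ is the minimal residual norm [7].

Let $\rho>0$ and $\Lambda\ge1$, and let $c$ be a sufficiently small absolute constant. We assume that for all $j\le k$

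$$
S_j\le\min(\rho^{-2},2^\Lambda S_0),\qquad \sum_{l\le j}\|\Phi_l-\Phi_{l-1}\|\le\eta_j\sqrt{S_j},\qquad |\omega_j|\le\eta_j,\tag{2.4}
$$

where $\eta_j=c\kappa^{-1}(\Lambda^{-2}+\rho\sqrt{S_j})$. The perturbations may thus grow as the residual decreases, as they do in p-CG.

A *stage* is a set $\{j\le k:2^i\le S_j/S_0<2^{i+1}\}$ with $i$ an integer. At most $2\Lambda$ stages are nonempty.

**Lemma 2.1.** *Under (2.4), the following hold for $j\le k$.*

(a) *$\sigma_j>0$, $\ \sigma_j(\gamma_j+\gamma_{j+1})\le2$ and $\|P_j\|\le2\sqrt{S_j}$.*

(b) *$E_j-E_{j+1}\ge1/(2\sigma_j)$ and $S_jE_j\le4\kappa$.*

(c) *Each stage has at most $5\sqrt\kappa$ elements, and the sum of $t_j:=S_j/\sigma_j$ over a stage is at most $16\kappa$.*

*Proof.* Put $\tau_j=(u_{j+1},P_j)$ and $\xi_j=\Lambda^{-1}+\rho\sqrt{S_j}\le2$, so that $\kappa\eta_j\le c\xi_j$. Implied constants in this proof and the next do not depend on $c$.

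We prove $\sigma_j>0$, $|\tau_j|\le1/8$ and (b) by induction. Assume them for all indices below $j$. Every estimate derived from this assumption also holds at smaller indices, with the same constants.

*Positivity.* Expanding $\|P_l\|^2-\|P_{l-1}\|^2$ gives

$$
\|P_j\|^2=\sum_{l\le j}\frac{1+2\tau_{l-1}}{\gamma_l}\in\left[\tfrac34S_j,\tfrac54S_j\right].\tag{2.5}
$$

For $l\le j$ we have

$$
(u_l,G_l)=\sigma_l\gamma_l-\omega_l,\qquad (u_l,G_{l-1})=\omega_{l-1}-\sigma_{l-1}\gamma_l.\tag{2.6}
$$

Insert these in

$$(P_l,AP_l)-(P_{l-1},AP_{l-1})=(u_l/\gamma_l,\ G_l+G_{l-1}+\Phi_l+\Phi_{l-1}).$$

Summing over $l$, with summation by parts for the $\Phi$ terms, yields

$$
(P_j,AP_j)-\sigma_j=\sum_{l\le j}\frac{\omega_{l-1}-\omega_l}{\gamma_l}+\sum_{l\le j}(\Phi_l-\Phi_{l-1},\,2P_j-P_l-P_{l-1}).
$$

By (2.4) and (2.5),

$$
|(P_j,AP_j)-\sigma_j|\le7\eta_jS_j.\tag{2.7}
$$

Since $(P_j,AP_j)\ge3S_j/(4\kappa)$, we get $\sigma_j\ge S_j/(2\kappa)>0$, that is, $t_j\le2\kappa$.

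Next, $\|AP_j\|^2\le(P_j,AP_j)=(1+O(c))\sigma_j$ and $\|\Phi_j\|^2=O(c^2)\sigma_j$. Hence

$$\sigma_j(\gamma_j+\gamma_{j+1})=\|G_j\|^2/\sigma_j+2\omega_j\le1+O(c),$$

which proves (a).

*The bound on $\tau_j$.* Consider a stage with first index $a<j$. By (b), its indices $l<j$ contribute at most

$$
2S_a\cdot2E_a\le16\kappa\tag{2.8}
$$

to $\sum t_l$. The index $j$ contributes at most $2\kappa$. Summing over the stages gives $\sum_{l\le j}t_l\lesssim\kappa\Lambda$ and $\sum_{l\le j}t_l\sqrt{S_l}\lesssim\kappa\sqrt{S_j}$. Therefore

$$
\sum_{l\le j}t_l\eta_l\lesssim c\xi_j,\qquad \sum_{l\le j}t_l\xi_l\lesssim\kappa.\tag{2.9}
$$

We also have $(P_j,AP_j)=\sigma_j(1+\tau_{j-1}-\tau_j)+(P_j,\Phi_j)$. Comparison with (2.7) gives $|\tau_j-\tau_{j-1}|\le9\eta_jt_j$. Thus $|\tau_j|\lesssim c\xi_j$, and $|\tau_j|\le1/8$ for small $c$. By (2.5), moreover, $\|P_j\|^2=(1+O(c\xi_j))S_j$.

*The bounds on $E_j$.* For $l\le k+1$ define

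$$B_l=S_{l-1}E_l-(e_l,P_{l-1}).$$

Then $B_0=0$, and $B_l=S_lE_l-(e_l,P_l)$ for $l\le k$.

Let $l\le j$ satisfy $S_lE_l\le4\kappa$. Then $\|e_l\|\le2\kappa/\sqrt{S_l}$, and

$$
e_l-e_{l+1}=(P_l-A^{-1}\Phi_l)/\sigma_l\tag{2.10}
$$

shows that $\|e_{l+1}\|\lesssim\kappa/\sqrt{S_l}$ too. Consequently

$$
\sigma_l(E_l-E_{l+1})=1+\tau_{l-1}+\tau_l-(e_l+e_{l+1},\Phi_l)=1+O(c\xi_l),\tag{2.11}
$$

$$
B_{l+1}-B_l=(e_l-e_{l+1},P_l)-S_l(E_l-E_{l+1})=O(c\xi_lt_l).\tag{2.12}
$$

Using (2.12) for $l<j$ together with (2.9), we find $|B_j|\le\kappa$ for small $c$. The Cauchy–Schwarz inequality in the $A^{-1}$ inner product now gives

$$S_jE_j=B_j+(e_j,P_j)\le\kappa+\sqrt{\tfrac54\kappa S_jE_j},$$

so $S_jE_j\le4\kappa$. Hence (2.11) and (2.12) hold for $l=j$ as well. This completes the induction.

*Stages.* The bound on $\sum t_j$ is (2.8). If $a<a'$ belong to one stage, then $S_{a'}-S_a<S_a$. By (a), (b) and Cauchy–Schwarz,

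$$
\frac{4\kappa}{S_a}\ge E_a\ge\frac14\sum_{l=a+1}^{a'}\gamma_l\ge\frac{(a'-a)^2}{4(S_{a'}-S_a)} .
$$

Thus $a'-a<4\sqrt\kappa$, which proves (c). ∎

### 2.3. Bounds on the amplification factors

Put $R_l=\sum_{j=l}^k1/\sigma_j$. With exact coefficients, a local error committed in step $l$ in the right column of (2.2) enters the corresponding gap with weight

$$\sum_{j=l}^k\alpha_j\bar\beta_{l+1}\cdots\bar\beta_j=R_l/\gamma_l .$$

Individual weights can be large. The next lemma bounds them jointly with the sizes of the errors they multiply.

Lemma 2.1(b) gives $R_l\le2E_l$ and hence $S_lR_l\le8\kappa$. The latter has the form of Muckenhoupt's condition for a weighted Hardy inequality [15].

**Lemma 2.2.** *Under (2.4),*

$$
\max_{j\le k+1}\|e_j\|\lesssim\|e_0\|,\qquad R_l\sqrt{S_l}\lesssim\|e_0\|,\qquad \sum_{l\le k}\frac{R_l}{\sqrt{\gamma_l}}\lesssim\kappa^{1/4}\|e_0\|,\qquad \sum_{l\le k}\frac{R_l}{\gamma_l}\lesssim\kappa\Lambda .
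$$

*Proof.* The last sum equals $\sum_{j\le k}t_j$, so its bound follows from Lemma 2.1(c).

Let $Z=\max_{j\le k+1}\|e_j\|$ and $W_i=\sum_{j\le i}t_jE_j$. By (2.10) and the definition of $B_j$,

$$
\|e_0\|^2-\|e_{i+1}\|^2=\sum_{j\le i}\left[t_j(E_j+E_{j+1})-\frac{B_j+B_{j+1}}{\sigma_j}-\frac{(e_j+e_{j+1},A^{-1}\Phi_j)}{\sigma_j}\right].
$$

By (2.12), the middle terms contribute $O(c)\sum_{l\le i}t_lR_l=O(cW_i)$. The last terms contribute $O(cZ)\sum_{j\le i}\xi_j\sqrt{S_j}/\sigma_j$.

If $I$ is the part of a stage with $j\le i$, then

$$
\Big(\sum_{j\in I}\frac{\sqrt{S_j}}{\sigma_j}\Big)^2\le4\sum_{j\in I}t_jR_j\le8W_i .
$$

The maxima of $\xi_j$ over the stages have sum $O(1)$. The last terms therefore contribute $O(cZ\sqrt{W_i})$. For small $c$ we obtain

$$\|e_{i+1}\|^2+\tfrac12W_i\le\|e_0\|^2+\tfrac12Z^2 .$$

It follows that $Z^2\le2\|e_0\|^2$ and $W_k\le4\|e_0\|^2$.

Now let $V_l=\sum_{j=l}^kR_j^2/\gamma_j$. Summation by parts gives

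$$V_l\le\sum_{j=l}^kS_j(R_j^2-R_{j+1}^2)\le2\sum_{j=l}^kt_jR_j .$$

Hence $V_0\le16\|e_0\|^2$ and $V_l\le16\kappa R_l$. Since $R_j$ decreases, $R_l^2S_l\le V_0$, which is the second claim.

Finally let $J=\lceil6\sqrt\kappa\rceil$ and $l+J\le k$. Lemma 2.1(a) gives $\gamma_j\le2(R_j-R_{j+1})$. Therefore

$$
V_l-V_{l+J}\ge\frac12\sum_{j=l}^{l+J-1}\Big(\frac1{R_{j+1}}-\frac1{R_j}\Big)^{-1}\ge\frac{J^2}2R_{l+J}\ge V_{l+J}.
$$

So $V_l$ halves every $J$ steps. Cauchy–Schwarz on consecutive groups of $J$ indices gives

$$\sum_lR_l/\sqrt{\gamma_l}\le\sum_{i\ge0}\sqrt{J2^{-i}V_0}\lesssim\kappa^{1/4}\|e_0\|. \qquad∎$$

### 2.4. Propagation of local rounding errors in the computed recurrences

We now apply these lemmas to the computed vectors $u_j$. Put

$$d_j=1/\alpha_j,\qquad \sigma_j=d_j/\gamma_j,\qquad \beta_j=\gamma_j/\gamma_{j-1},\qquad\beta_0=0 .$$

Should the computed denominator of $\alpha_j$ vanish, set $d_j=0$ and $G_j=q_j/\gamma_j$, and read $d_j\delta^u_j$ as zero. In either case $\gamma_jG_j=q_j-d_j\delta^u_j$.

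Let $\chi=1$ for preconditioned p-CG and $\chi=0$ otherwise, and put $\nu=\kappa^{\chi/4}$. With large absolute constants $K$ and $K'$, define

$$
\begin{aligned}
&\text{CG-CG:}&H&=0,&\rho&=\epsilon\kappa^{-1/4}X,\\
&\text{p-CG:}&H&=K\epsilon\kappa^{1/4}X,&\rho&=K'\nu\kappa H .
\end{aligned}\tag{2.13}
$$

Let $k_*$ be the first index with $S_k\ge\rho^{-2}$, where $S_k=\infty$ if $u_k=0$. Finally put

$$\theta_j=\epsilon+\chi H(\gamma_j^{-1/2}+\gamma_{j-1}^{-1/2}),$$

omitting the last term for $j=0$.

Since $u_0=b-Ax_0+O(\epsilon X)$, we have $\|u_0\|\le\|e_0\|\le2X$. Also $\rho\ge\epsilon^2X$. The first condition in (2.4) therefore holds for $j<k_*$ with $\Lambda=10L$.

**Lemma 2.3.** *Under (2.3), no breakdown occurs before $x_{k_*}$ is computed, $k_*\lesssim\sqrt\kappa L$, and (2.4) holds for $j<k_*$. For $l\le j<k_*$,*

$$
\|\delta^q_j\|+\|d_j\delta^u_j\|\lesssim\epsilon\sqrt{\gamma_j},\qquad \bar\beta_j=(1+O(\theta_j))\beta_j,\qquad 0<\prod_{i=l+1}^j\bar\beta_i\le\frac{2\gamma_j}{\gamma_l},\tag{2.14}
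$$

*and $\sum_{j<k_*}\theta_j\lesssim1$. In p-CG, $\|h_j\|\le H$ and $\|r_j-u_j\|\le\chi H$ for $j\le k_*$.*

*Proof.* We use induction on $k\le k_*$. Assume that the steps $j<k$ have been completed and satisfy the assertions. For p-CG, assume also the first bound in (2.14) with $(w,z)$ and $(r,s)$ in place of $(u,q)$. Lemmas 2.1 and 2.2 apply to these steps, and in particular $k\lesssim\sqrt\kappa L$. The implied constants below do not depend on $K$, $K'$ or $c_0$, once $K'$ is large and $c_0$ is small.

*Auxiliary gaps in p-CG.* As in [6], the vector $y_j=Aq_j-z_j$ satisfies

$$
y_j=\bar\beta_jy_{j-1}+A\delta^q_j-\delta^z_j,\qquad h_{j+1}=h_j-\alpha_jy_j+A\delta^u_j-\delta^w_j .
$$

By (2.14), $\|h_{j+1}-h_j\|\lesssim\epsilon\alpha_j\gamma_j\sum_{l\le j}\gamma_l^{-1/2}$ for $j<k$. Since $\alpha_j\gamma_j=1/\sigma_j$, Lemma 2.2 gives

$$
\|h_k\|\lesssim\epsilon\sqrt{\gamma_0}+\epsilon\sum_{l<k}R_l/\sqrt{\gamma_l}\lesssim\epsilon\kappa^{1/4}X .
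$$

The differences $s_j-q_j$ and $r_j-u_j$ obey recurrences of the same form with the same local bounds, and they vanish without preconditioning. Choosing $K$ large gives $\|h_k\|\le H$ and $\|r_k-u_k\|\le\chi H$.

If $k=k_*$ we are done, so assume $k<k_*$.

*Local errors.* For $j\le k$ we have $\sqrt{\gamma_j}>\rho\ge K'H$. Thus $\|w_j\|,\|r_j\|\le2\sqrt{\gamma_j}$, each $\theta_j$ is small, and $\bar\gamma_j=(1+O(\theta_j))\gamma_j>0$. This proves the last two bounds in (2.14), because the product telescopes and $k\epsilon$ is small.

If $k>0$, solving the recurrence for $u_k$ for $q_{k-1}$ gives

$$\|q_{k-1}\|\lesssim d_{k-1}(\sqrt{\gamma_{k-1}}+\sqrt{\gamma_k}).$$

Lemma 2.1(a) says that $d_{k-1}(1+\beta_k)\le2$, which also implies $d_{k-1}\sqrt{\beta_k}\le1$. Hence

$$
\beta_k\|q_{k-1}\|\lesssim\sqrt{\gamma_k},\qquad \beta_k\|d_{k-1}\delta^u_{k-1}\|\lesssim\epsilon\sqrt{\gamma_k},\qquad \|q_k\|\lesssim\sqrt{\gamma_k}.\tag{2.15}
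$$

These bounds are immediate for $k=0$. The formula for $\alpha_k$ yields

$$
d_k+\beta_kd_{k-1}=(w_k,u_k)/\gamma_k+O(\theta_k).\tag{2.16}
$$

In particular $|d_k|\lesssim1$, and the first bound in (2.14) follows for $j=k$. The same argument applies to the pairs $(w,z)$ and $(r,s)$.

*Verification of (2.4).* By (2.2), (2.14) and (2.15),

$$
\gamma_k(G_k-G_{k-1})=q_k-\beta_kq_{k-1}-d_k\delta^u_k+\beta_kd_{k-1}\delta^u_{k-1}=w_k+O(\theta_k\sqrt{\gamma_k}).\tag{2.17}
$$

Thus $\|\Phi_k-\Phi_{k-1}\|\lesssim H/\gamma_k+\theta_k/\sqrt{\gamma_k}$. The same holds at the earlier indices, so Cauchy–Schwarz gives

$$
\sum_{l\le k}\|\Phi_l-\Phi_{l-1}\|\lesssim\big(\epsilon\sqrt{k+1}+H\sqrt{S_k}\big)\sqrt{S_k}.\tag{2.18}
$$

Next take the inner product of (2.17) with $u_k/\gamma_k$. By (2.6), the left side becomes $d_k+\beta_kd_{k-1}-\omega_k-\omega_{k-1}$. Comparison with (2.16) gives $|\omega_k+\omega_{k-1}|\lesssim\theta_k$.

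Cauchy–Schwarz on each stage and Lemma 2.1(c), together with $\gamma_k^{-1}\le S_k$, give $\sum_{l\le k}\gamma_l^{-1/2}\lesssim\kappa^{1/4}\sqrt{S_k}$. Therefore

$$
|\omega_k|\lesssim\sum_{l\le k}\theta_l\lesssim(k+1)\epsilon+\nu H\sqrt{S_k}\lesssim\frac1\kappa\Big(\frac{c_0}{L^2}+\frac{\rho\sqrt{S_k}}{K'}\Big).
$$

The last expression also bounds the bracket in (2.18). For $K'$ large and $c_0$ small, (2.4) holds at $j=k$.

Lemma 2.1 now gives $\sigma_k>0$, so step $k$ does not break down. Part (c) of that lemma bounds $k_*$. ∎

### 2.5. Maximal attainable accuracy

We first bound the search directions. By (2.2) and (2.14), the vector $D_j=p_j/\gamma_j-P_j$ satisfies

$$\|D_j-D_{j-1}\|\lesssim\theta_j(\|D_{j-1}\|+\sqrt{S_j}).$$

Since $\sum\theta_j\lesssim1$, we get $\|D_j\|\lesssim\sqrt{S_j}$. Hence $\|p_j\|\lesssim\gamma_j\sqrt{S_j}$ and $\|\delta^p_j\|\lesssim\epsilon\gamma_j\sqrt{S_j}$ for $j<k_*$.

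Put $\tilde f_j=b-Ax_j-u_j$, so that $\|f_j-\tilde f_j\|\le H$, and put $g_j=Ap_j-q_j$. The gap recurrences of [6], which follow by substitution from (2.2), read

$$
\tilde f_{j+1}=\tilde f_j-\alpha_jg_j-A\delta^x_j-\delta^u_j,\qquad g_j=\bar\beta_jg_{j-1}+h_j+A\delta^p_j-\delta^q_j .
$$

Let $k\le k_*$. By (2.14) and Lemma 2.2,

$$
\sum_{j<k}\alpha_j\|g_j\|\lesssim\sum_{l<k}\frac{R_l}{\gamma_l}\big(H+\epsilon\gamma_l\sqrt{S_l}\big)\lesssim\kappa LH+k\epsilon X .
$$

Both $\alpha_j\|p_j\|$ and $\alpha_j\sqrt{\gamma_j}$ are $O(R_j\sqrt{S_j})=O(X)$. Moreover $x-x_j=e_j+A^{-1}\tilde f_j$, so $\|x_j\|\lesssim X+\kappa\|\tilde f_j\|$. Therefore

$$\|\delta^x_j\|+\|\delta^u_j\|\lesssim\epsilon(X+\kappa\|\tilde f_j\|).$$

We sum over $j<k$ and use $\|\tilde f_0\|\lesssim\epsilon X$. The resulting term $k\epsilon\kappa\max_{j\le k}\|\tilde f_j\|$ can be absorbed because $k\epsilon\kappa\lesssim c_0$. This leaves

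$$
\|f_k\|+\|\tilde f_k\|\lesssim(k+1)\epsilon X+\kappa LH,\qquad k\le k_*.\tag{2.19}
$$

It remains to find a small recursive residual. Let $I=\{l\le k_*:S_l\ge\rho^{-2}/2\}$. Then $\sum_{l\in I}1/\gamma_l\ge\rho^{-2}/2$. The set $I\setminus\{k_*\}$ meets at most two stages, so $|I|\le11\sqrt\kappa$. Some $k\in I$ therefore has $\gamma_k\le22\sqrt\kappa\rho^2$.

If $I=\{k_*\}$, then $E_k\le\kappa\gamma_k\le2\kappa\rho^2$. Otherwise Lemma 2.1(b) gives $E_k\le E_{\min I}\le8\kappa\rho^2$. In both cases

$$
\|u_k\|\lesssim\kappa^{1/4}\rho,\qquad\|e_k\|\lesssim\kappa\rho.\tag{2.20}
$$

Insert (2.13), (2.19) and (2.20) in $b-Ax_k=u_k+\tilde f_k$ and $x-x_k=e_k+A^{-1}\tilde f_k$, and undo the scaling. This proves the following two theorems.

**Theorem 2.4 (Chronopoulos/Gear CG).** *Assume (2.1) and (2.3), and let $X=\|x\|+\|x_0\|$. CG-CG runs without breakdown up to the index $k_*\lesssim\sqrt\kappa L$, and $\|f_j\|\lesssim(j+1)\epsilon\|A\|X$ for all $j\le k_*$. For some $k\le k_*$,*

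$$\|b-Ax_k\|\lesssim(k+1)\,\epsilon\,\|A\|X .$$

**Theorem 2.5 (pipelined CG).** *Assume (2.1) and (2.3), and let $X=\|x\|+\|x_0\|$. Let $\nu=1$ without a preconditioner and $\nu=\kappa^{1/4}$ with one. Pipelined CG runs without breakdown up to the index $k_*\lesssim\sqrt\kappa L$, and*

$$\|f_j\|\lesssim\epsilon\kappa^{5/4}L\,\|A\|X\qquad\text{for all }j\le k_* .$$

*For some $k\le k_*$, both*

$$
\|b-Ax_k\|\lesssim\epsilon\big(\nu\kappa^{3/2}+\kappa^{5/4}L\big)\|A\|X\qquad\text{and}\qquad\|x-x_k\|\lesssim\epsilon\kappa^{9/4}(\nu+L)X .
$$

The two methods differ through $h_j$. In CG-CG it shrinks with the residual, which offsets the large weights $R_l/\gamma_l$. In p-CG it retains the errors of the early iterations.

## 3. Sharpness of the bounds for pipelined CG

We now construct a run that attains the bounds of Theorem 2.5. Rounding errors in the first $O(\sqrt\kappa)$ steps create a component of $r_j$ that has no counterpart in $w_j$, $s_j$ or $z_j$. From then on the method behaves like exact CG on an inconsistent singular system, where the residual is known not to converge (see, for example, [14]).

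**Theorem 3.1.** *Let $\kappa$ be sufficiently large and $0<\epsilon\le\kappa^{-5}$. There is an integer $m\asymp\sqrt\kappa L$ such that for every $N\ge m$ there exist*

- *a symmetric matrix $A$ with $N$ diagonal blocks of order two, $\frac14\le\|A\|\le1$ and $\lambda_{\min}(A)=1/\kappa$;*
- *a vector $b\neq0$;*
- *a run of unpreconditioned p-CG from $x_0=0$, satisfying (2.1), in which every scalar operation has relative error at most $\epsilon$,*

*with the following properties. The run produces $x_0,\dots,x_N$ and then breaks down. Every iterate satisfies*

$$
\|b-Ax_j\|\gtrsim\epsilon(\kappa^{3/2}+\kappa^{5/4}L)\|A\|\|x\|,\qquad\|x-x_j\|\gtrsim\epsilon\kappa^{9/4}L\|x\|,
$$

*and $\|f_j\|\gtrsim\epsilon\kappa^{5/4}L\|A\|\|x\|$ for $j\ge m/2$.*

The proof occupies the rest of this section.

### 3.1. A singular model problem

Put $\beta=(1-2/\sqrt\kappa)^2$ and $J=\lceil\sqrt\kappa\rceil$. Let $m$ be the least integer with $\beta^m\le c_1^2\epsilon^2\kappa^{9/2}$, where $c_1$ is a small absolute constant chosen below. Then $m\asymp\sqrt\kappa L$, and $m\ge8J$ for large $\kappa$. For $0\le j\le N$ set

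$$
\gamma_j=\beta^{\,m-|j-m|},\qquad a=\Big(\sum_{l=0}^N1/\gamma_l\Big)^{-1/2}.
$$

Summing the geometric series gives $a^2\asymp\gamma_m/\sqrt\kappa$. Thus $a\asymp c_1\epsilon\kappa^2$, with constants independent of $c_1$.

Define a symmetric tridiagonal matrix $T$ of order $N+1$ by

$$
(y,Ty)=\frac14\sum_{j<m}(y_j-\sqrt\beta\,y_{j+1})^2+\frac14\sum_{m\le j<N}(y_{j+1}-\sqrt\beta\,y_j)^2 .
$$

Then $\frac14\le\|T\|\le1$. The kernel of $T$ is spanned by the unit vector $\mathbf n$ with entries $a/\sqrt{\gamma_j}$. If $y_m=0$, the triangle inequality gives

$$
(y,Ty)\ge\tfrac14(1-\sqrt\beta)^2\|y\|^2=\|y\|^2/\kappa.\tag{3.1}
$$

By the minimax principle, the nonzero eigenvalues $\mu_1,\dots,\mu_N$ lie in $[1/\kappa,1]$.

Let $\mathbf e_j$ be the coordinate vectors, and let $b'=\mathbf e_0-a\mathbf n$ be the projection of $\mathbf e_0$ onto the range of $T$. If $y_m=0$, then $y_0=\sum_{j<m}\beta^{j/2}(y_j-\sqrt\beta y_{j+1})$, so $y_0^2\lesssim\sqrt\kappa\,(y,Ty)$. Together with (3.1) and $a^2\kappa\lesssim1$, this gives

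$$(b',y)^2\lesssim\sqrt\kappa\,(y,Ty).$$

Neither side changes when a multiple of $\mathbf n$ is added to $y$, so the inequality holds for all $y$. For $y=T^+b'$ it gives $(y,Ty)\lesssim\sqrt\kappa$, and hence

$$
\|T^+b'\|\lesssim\kappa^{3/4}.\tag{3.2}
$$

Put $\sigma_j=1/(4\max(\gamma_j,\gamma_{j+1}))$ for $0\le j<N$, and $\sigma_N=0$. The vectors $\mathbf r_j=\sqrt{\gamma_j}\,\mathbf e_j$ are orthogonal and satisfy

$$T\mathbf r_j/\gamma_j=\sigma_j(\mathbf r_j-\mathbf r_{j+1})-\sigma_{j-1}(\mathbf r_{j-1}-\mathbf r_j).$$

They are therefore the residuals of exact p-CG applied to $T$ and $\mathbf e_0$ from a zero initial guess. We call this the *model run*.

Its coefficients are $\alpha_j=1/(\sigma_j\gamma_j)>0$ and $\beta_j=\gamma_j/\gamma_{j-1}$. In particular $\alpha_j=4$ and $\beta_{j+1}=\beta$ for $j<m$. It breaks down in step $N$. Each $\mathbf r_j$ has component $a$ along $\mathbf n$.

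### 3.2. Construction of the rounding errors

Let $b_i$ be the coordinates of $b'$ in an orthonormal eigenbasis of the range of $T$. Define the $i$th block of $A$ to have eigenvalue $\mu_i$ on $(1,1)/\sqrt2$ and eigenvalue $1/\kappa$ on $(1,-1)/\sqrt2$. We call the first directions *visible* and the second *hidden*.

Let $b$ have visible coordinates $b_i$ and no hidden part. Then $x$ has no hidden part, and $\|x\|\lesssim\kappa^{3/4}$ by (3.2).

Let $v$ be the hidden unit vector with coordinates $v_i=\mu_i^3b_i/\|T^3\mathbf e_0\|$. Since $\|T^3\mathbf e_0\|\ge T_{00}^3=1/64$, we have $|v_i|\lesssim\mu_i^3|b_i|$.

We prescribe the run as follows. Its scalars are those of the model run. The visible parts of its vectors are the projections of the model vectors onto the range of $T$, so they obey all vector recurrences exactly. The hidden parts are multiples of $v$, and we mark their coefficients by hats.

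Fix a nondecreasing $C^4$ function $\varphi$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. Put

$$
\hat r_j=a\varphi(j/J),\quad \hat s_j=\frac{\hat r_j-\hat r_{j+1}}4,\quad \hat w_j=\hat s_j-\beta\hat s_{j-1},\quad \hat z_j=\frac{\hat w_j-\hat w_{j+1}}4 ,
$$

and let $\hat p_j$ and $\hat x_j$ follow their recurrences exactly.

All these sequences vanish at $j=0$. For $j>J$ we have $\hat r_j=a$ and $\hat s_j=\hat w_j=\hat z_j=0$. The only vector recurrence that is violated is therefore the one for $z_j$, with local error $\pi_jv$, where

$$\pi_j=\hat z_j-\beta\hat z_{j-1}-\hat w_j/\kappa .$$

This error vanishes unless $1\le j\le J+1$. Each difference operator used above is a multiple of a first difference plus $O(1/J)$ times a shift. The smoothness of $\varphi$ thus gives $\hat w_j=O(a/J^2)$, $\hat z_j=O(a/J^3)$ and

$$
|\pi_j|\lesssim a/J^4\lesssim c_1\epsilon.\tag{3.3}
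$$

*The error in $z_j$ is admissible entry by entry.* Fix a block $i$. Let $\varrho_j$ be its visible coordinate of $r_j$, with the convention $\varrho_{-1}=\varrho_0=b_i$. For $j<m$,

$$\varrho_{j+1}=\psi\varrho_j-\beta\varrho_{j-1},\qquad\psi=1+\beta-4\mu_i .$$

By induction,

$$\varrho_j^2-\psi\varrho_j\varrho_{j-1}+\beta\varrho_{j-1}^2=4\mu_ib_i^2\beta^j .$$

For $1\le j\le J+1$ we have $\beta^j\gtrsim1$, so $|\varrho_j|+|\varrho_{j-1}-\varrho_j|\gtrsim\sqrt{\mu_i}\,|b_i|$.

The visible coordinates of $Aw_j$ and $z_{j-1}$ are $\mu_i^2\varrho_j$ and $\mu_i(\varrho_{j-1}-\varrho_j)/4$. The sum of their moduli is $\gtrsim\mu_i^{5/2}|b_i|\gtrsim|v_i|$. Their hidden coordinates are only $O(a|v_i|)$. In each entry of the block we therefore have

$$|Aw_j|+|\beta z_{j-1}|\gtrsim|v_i| .$$

By (3.3), for small $c_1$ the error $\pi_jv$ results from relative errors of at most $\epsilon$ in the entries of these two terms. We commit each such error in the last operation that produces the entry.

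*The errors in the inner products are admissible.* The exact inner products of the prescribed vectors are

$$(r_j,r_j)=\gamma_j-a^2+\hat r_j^2,\qquad(w_j,r_j)=\gamma_jT_{jj}+\hat w_j\hat r_j .$$

The model run uses $\gamma_j$ and $\gamma_jT_{jj}$. These agree with the exact values for $j>J$. For $j\le J$ we have $\gamma_j\gtrsim1$ and $T_{jj}\ge\frac14$, so the relative differences are $O(a^2)=O(\epsilon/\kappa)$. They can be committed in the last addition of each inner product.

All other operations are exact. The prescribed run is thus admissible, and it satisfies (2.1).

### 3.3. Accuracy of the iterates

The visible part of $b-Ax_j$ is the projection of $\mathbf r_j$, whose squared norm is $\gamma_j-a^2\ge\gamma_j/2$. Hence for every $j\le N$,

$$
\|b-Ax_j\|\gtrsim\sqrt{\gamma_j}\ge\sqrt{\gamma_m}\asymp\epsilon\kappa^{9/4}.\tag{3.4}
$$

For $j<m/2$ this improves to

$$
\|x-x_j\|\ge\|b-Ax_j\|\gtrsim\gamma_m^{1/4}\asymp\epsilon^{1/2}\kappa^{9/8}\gtrsim\epsilon\kappa^3L,\tag{3.5}
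$$

where the last step uses $\epsilon\le\kappa^{-5}$.

For later iterates consider the hidden parts. The coefficient $\hat p_l=\sum_{i\le l}(\gamma_l/\gamma_i)\hat r_i$ is always nonnegative. For $2J\le l\le m$ its last $J$ terms give $\hat p_l\gtrsim a\sqrt\kappa$. Thus for $j\ge m/2$,

$$\hat x_j=\sum_{l<j}\alpha_l\hat p_l\gtrsim a\sqrt\kappa\,m\asymp\epsilon\kappa^3L .$$

The hidden coefficients of $x-x_j$, $b-Ax_j$ and $f_j$ are $-\hat x_j$, $-\hat x_j/\kappa$ and $-\hat x_j/\kappa-\hat r_j$. For $j\ge m/2$ we conclude that

$$
\|x-x_j\|\gtrsim\epsilon\kappa^3L,\qquad\|b-Ax_j\|\gtrsim\epsilon\kappa^2L,\qquad\|f_j\|\gtrsim\epsilon\kappa^2L.\tag{3.6}
$$

Combining (3.4)–(3.6) with $\|A\|\le1$ and $\|x\|\lesssim\kappa^{3/4}$ proves Theorem 3.1. ∎

## 4. Conclusions

The gap recurrences of [6] lead to bounds in terms of the data once the amplification factors are estimated together with the local errors. Under (2.3), the extra recurrence in Chronopoulos/Gear CG costs only a constant factor relative to the classical accuracy bound. This agrees with the small differences between the two methods in the experiments of [6].

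For unpreconditioned pipelined CG with large $\kappa$ and $\epsilon\le\kappa^{-5}$, the worst-case attainable residual is of order $\epsilon(\kappa^{3/2}+\kappa^{5/4}L)\|A\|\|x\|$, and the worst-case attainable error is of order $\epsilon\kappa^{9/4}L\|x\|$. The term $\kappa^{3/2}$ comes from stagnation of the recursive residual, so an estimate of the gap alone can miss it.

The lower bound selects its errors within the standard rounding model. It shows that no analysis in that model can improve Theorem 2.5 for the unpreconditioned method, but it does not describe a particular rounding mode or typical behavior. We do not know whether the extra factor $\kappa^{1/4}$ is needed with preconditioning, or whether (2.3) can be weakened for CG-CG. The automated residual replacement strategy of [6] is not covered by the present analysis.
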